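# Optimal Regret in Bayesian Optimization of Robustness Measures: Square-Root versus Polylogarithmic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inatsu (2025) bounded the expected regret of the estimated solutions in Bayesian optimization of robustness measures. For the Gaussian kernel, the bound after $T$ evaluations is $\sqrt T$ up to logarithmic factors, for all commonly used measures. We show when this order can be improved. On a finite environment space, a piecewise affine, translation-equivariant measure admits polylogarithmic regret if it is convex. Otherwise, every algorithm has regret at least $c\sqrt T$. On a continuous environment space, convexity is no longer the criterion. Conditional value-at-risk admits polylogarithmic regret, while the worst-case measure still forces $c\sqrt T$. For value-at-risk, the answer depends on the dimension of the environment. With a scalar design variable, the optimal regret has order $\sqrt T$, up to logarithms, in dimensions one and two, and is polylogarithmic from dimension three on. The lower bounds hold even if the environment can be selected, and the upper bounds hold even if it cannot.

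## 1. Introduction

This study concerns the best achievable regret when a robustness measure of a black-box function is maximized. The function $f(x,w)$ depends on a design variable $x$ and a random environmental variable $w$. A robustness measure $\rho$ summarizes the dependence on $w$, and the target is a maximizer of
$$F(x)=\rho(f(x,\cdot)).$$
In Bayesian optimization (BO), $f$ has a Gaussian process (GP) prior and is observed with noise.

Inatsu (2025) proposed RRGP-UCB for this problem and analyzed the regret of its estimated solutions, which need not be the evaluated points. The analysis treats the expectation, best case, worst case, value-at-risk (VaR) and conditional value-at-risk (CVaR) alike. For the Gaussian kernel on a continuous design space, it gives expected cumulative regret $\sqrt T$ up to logarithmic factors. In an example where $w$ is continuous and cannot be selected, it gives $O(T^{3/4}\log^2T)$.

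We ask whether these measures are equally hard. If $F$ is smooth at its maximizer, an error of size $t^{-1/2}$ in $f$ typically costs only $t^{-1}$. If the maximizer lies on a kink, the cost is $t^{-1/2}$. A kink has zero volume, but it can hold the maximizer with positive probability. The problem is therefore to determine how singular $F$ is at the point that optimization selects.

### 1.1. Related Work

Regret bounds are known for VaR and CVaR (Nguyen et al., 2021a,b) and for general measures (Inatsu et al., 2024; Inatsu, 2025). They all grow at least as fast as $\sqrt T$.

Most lower bounds concern the worst function in a ball of a reproducing kernel Hilbert space (RKHS). Ma and Scarlett (2026) treat general kernels. Cai and Scarlett (2021) and Ma et al. (2026) find similar rates for adversarially robust and ordinary BO. The hard functions in that framework depend on $T$, so those results do not give lower bounds for a fixed prior.

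Under a GP prior, Scarlett (2018) proved a $\sqrt T$ lower bound in one dimension, and Iwazaki (2025) proved high-probability upper bounds of nearly this order. Both charge regret at the evaluated points, and that lower bound does not apply to estimated solutions. Iwazaki also notes that expected bounds require quantitative control of the quadratic growth at the maximizer. Lemma A.3 supplies such control in our setting.

For estimated solutions, the rate $1/t$ is known for strongly convex quadratics (Shamir, 2013) and for Bayesian identification of the best of finitely many Bernoulli arms (Komiyama et al., 2021). These are the closest precedents for our fast rates. Neither involves a nonlinear robustness measure.

Our proofs borrow several ideas. The lower bound uses Le Cam's two-point method. We smooth quantiles as in Peña-Ordieres et al. (2020), and their second derivatives go back to Gouriéroux et al. (2000). We also use the variational formula for CVaR (Rockafellar and Uryasev, 2000), the Maurey–Pisier rotation (Pisier, 1986), and level-set estimates modeled on Berman (1973) and the Kac–Rice method (Azaïs and Wschebor, 2009).

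### 1.2. Contribution

Table 1 summarizes the results.

**Table 1.** Optimal expected cumulative regret for the Gaussian kernel on the design space $[0,1]^d$. An entry $\sqrt T$ means a lower bound $c\sqrt T$ and an upper bound matching it up to logarithms. In the finite column, $w$ is uniform, $|\Omega|\ge2$, and the VaR level is at most $1-1/|\Omega|$. The entry † is proved when $d=1$ or $m\ge3d+6$. All other entries hold for every $d$.

| Measure | $\Omega$ finite | $\Omega=[0,1]^m$, $m\le2$ | $\Omega=[0,1]^m$, $m\ge3$ |
|---|---|---|---|
| Expectation, best case | polylog $T$ | polylog $T$ | polylog $T$ |
| CVaR, mean-deviation | $\sqrt T$ | polylog $T$ | polylog $T$ |
| VaR | $\sqrt T$ | $\sqrt T$ | polylog $T$ † |
| Worst case | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |

- We prove algorithm-independent lower bounds for the regret studied by Inatsu (2025). In every $\sqrt T$ entry, they show that RRGP-UCB with a simulator is optimal up to logarithms.
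- For finite $\Omega$, we classify all piecewise affine, translation-equivariant measures by convexity.
- For continuous $\Omega$, we prove polylogarithmic regret for non-convex measures, including CVaR in all dimensions.
- We show that VaR changes from the slow rate to the fast rate as $m$ grows, for every $d$. When $d=1$, the change occurs exactly at $m=3$.

## 2. Preliminary

**Problem Setup.** Let $\mathcal X=[0,1]^d$. The environment space $\Omega$ is either a finite subset of $\mathbb R^m$ with a distribution $P$ of full support, or $[0,1]^m$ with the uniform distribution $P$.

At iteration $t$, an algorithm uses the first $t-1$ observations to report an estimated solution $\hat x_t$. It then observes $(x_t,w_t)$ and $f(x_t,w_t)+\varepsilon_t$. In the *simulator setting*, it chooses both $x_t$ and $w_t$. In the *uncontrollable setting*, it chooses $x_t$, and $w_t$ is drawn independently from $P$. As in Inatsu (2025), the regrets are
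$$r_t=\max_xF(x)-F(\hat x_t),\qquad R_T=\sum_{t\le T}r_t .$$

For $g\in C(\Omega)$, write $\bar g=\int g\,dP$. The expectation, best-case and worst-case measures are $\bar g$, $\max g$ and $\min g$. For $\alpha\in(0,1)$ and $\lambda>0$, define
$$\mathrm{VaR}_\alpha(g)=\inf\{y:P(g\le y)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(g)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_a(g)\,da,$$
$$\mathrm{MD}_\lambda(g)=\bar g-\lambda\int|g-\bar g|\,dP .$$
The mean-deviation measure $\mathrm{MD}_\lambda$ is called EXP-MAE by Inatsu (2025).

**Regularity Assumption.** We assume that $f\sim\mathcal{GP}(0,k)$, where $k(z,z')=e^{-|z-z'|^2/2}$ and $z=(x,w)$. The noise variables are independent $N(0,\sigma^2)$ with $\sigma>0$. The measure $\rho$ is $L$-Lipschitz in the supremum norm, with $L\ge1$. It is *translation equivariant* if $\rho(g+y)=\rho(g)+y$ for all constants $y$. The six measures above have both properties.

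**Gaussian Process.** The RKHS $\mathcal H$ of $k$ has the orthonormal basis $z^\beta e^{-|z|^2/2}/\sqrt{\beta!}$ (Steinwart et al., 2006). Hence a polynomial of bounded degree with bounded coefficients, multiplied by $e^{-|z|^2/2}$, has bounded norm. It also follows that $\mathcal H$ is dense in $C^2(\mathcal X\times\Omega)$.

By the support theorem and Fernique's theorem (Bogachev, 1998), every $C^2$ ball has positive prior probability, and every $C^j$ norm of $f$ has Gaussian tails. For fixed $x$, differentiation of $k$ shows that
$$f(x,\cdot),\ \partial_{x_1}f(x,\cdot),\dots,\partial_{x_d}f(x,\cdot)\quad\text{are independent and identically distributed.}\tag{2.1}$$

**Notations.** We write $u_x=u(x,\cdot)$. The $C^j$ norm is the largest supremum norm of a partial derivative of order at most $j$. If $\Omega$ is finite, derivatives are taken only in $x$. Constants $c,C>0$ may depend on $d,\Omega,P,\rho,\sigma$, but not on $t$ or the algorithm. We write $a\lesssim b$ if $a\le C(\log t)^Cb$ for all large $t$.

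## 3. Proposed Method

One method attains all our upper bounds. It never selects $w_t$, so it applies in both settings.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Report $\hat x_t\in\arg\max_x\mathbb E[F(x)\mid\text{the first }t-1\text{ observations}]$.
> 2. Draw $x_t$ uniformly from $\mathcal X$, receive $w_t\sim P$, and observe $f(x_t,w_t)+\varepsilon_t$.

Both steps are standard; for random sampling in BO, see Salgia et al. (2024). Step 1 minimizes the expected regret for the given data. We may therefore bound its regret by that of any other rule, including a randomized one.

## 4. Theoretical Analysis

All proofs, except the short one for Corollary 4.1, appear in Appendix A. We first formalize the kinks that cause slow rates.

**Definition 4.1.** The measure $\rho$ has a *ridge* if there are smooth functions $\phi,\psi$ on $\Omega$ and Lipschitz functionals $A_+,A_-$ on $C(\Omega)$ with the following properties.

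1. $A_+(\phi)=A_-(\phi)$, and $A_\pm(g+y\psi)=A_\pm(g)\pm y$ for all $g$ and all $y\in\mathbb R$.
2. On a $C^2$ neighborhood of $\phi$,
$$\min\{A_+,A_-\}\le\rho\le\tfrac12(A_++A_-)-\tfrac14|A_+-A_-|.\tag{4.1}$$

**Theorem 4.1.** If $\rho$ has a ridge, every algorithm in either setting satisfies $\mathbb E[r_t]\ge c/\sqrt t$ for all $t\ge1$. Hence $\mathbb E[R_T]\ge c\sqrt T$.

For finite $\Omega$, we call $\rho$ *piecewise affine* if it is affine on each cell of a finite hyperplane arrangement in $\mathbb R^\Omega$.

**Lemma 4.1.** The following measures have a ridge:

1. every non-convex, piecewise affine, translation-equivariant measure on a finite $\Omega$;
2. the worst-case measure on $[0,1]^m$, for every $m$;
3. $\mathrm{VaR}_\alpha$ on $[0,1]^m$, for $m\le2$ and every $\alpha\in(0,1)$.

The first claim of the next theorem is a routine consequence of uniform estimation. It shows that Theorem 4.1 is tight up to logarithms.

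**Theorem 4.2.** Algorithm 1 satisfies $\mathbb E[r_t]\lesssim t^{-1/2}$ for every Lipschitz $\rho$. It satisfies $\mathbb E[r_t]\lesssim t^{-1}$ if $\Omega$ is finite and $\rho$ is convex, and also for the expectation and best-case measures on $[0,1]^m$.

**Corollary 4.1.** Let $\Omega$ be finite, and let $\rho$ be piecewise affine and translation equivariant. If $\rho$ is convex, the optimal $\mathbb E[R_T]$ is $O(\log^CT)$. Otherwise it lies between $c\sqrt T$ and $O(\sqrt T\log^CT)$.

This follows by combining the three preceding results. To obtain the finite column of Table 1, consider the indicators of single points of $\Omega$. Their average is the constant $1/|\Omega|$. The worst case, CVaR, MD and VaR at the stated levels assign each indicator a smaller value, so none of them is convex.

The next two theorems give fast rates without convexity.

**Theorem 4.3.** Let $\Omega=[0,1]^m$, and let $\rho$ be $\mathrm{CVaR}_\alpha$ or $\mathrm{MD}_\lambda$. For all $d,m,\alpha,\lambda$, Algorithm 1 satisfies $\mathbb E[r_t]\lesssim t^{-1}$. Hence $\mathbb E[R_T]=O(\log^CT)$.

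**Theorem 4.4.** Let $\Omega=[0,1]^m$ and $\rho=\mathrm{VaR}_\alpha$. Suppose that $d=1$ and $m\ge3$, or that $m\ge3d+6$. For every $\alpha\in(0,1)$, Algorithm 1 satisfies $\mathbb E[r_t]\lesssim t^{-1}$. Hence $\mathbb E[R_T]=O(\log^CT)$.

The dimension enters through a volume. When a nondegenerate local minimum of $f_x$ moves a distance $y$ below the quantile, it adds probability of order $y^{m/2}$ to the lower tail. This changes the slope of $F$ only if $m\le2$. For $m=3$ the curvature of $F$ can still be unbounded, and Theorem 4.4 shows that this costs only logarithmic factors.

For CVaR, replacing a continuous environment by any fixed grid with at least two points raises the optimal regret from polylogarithmic to order $\sqrt T$. The two results are consistent because the constant in Theorem 4.1 depends on the grid.

## 5. Conclusion

The $\sqrt T$ guarantee of Inatsu (2025) is optimal up to logarithms for measures with a ridge. For the other entries of Table 1, it can be reduced to a power of $\log T$. Control of the environment does not change the polynomial order in any entry.

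The results have three limitations. First, VaR remains open when $d\ge2$ and $3\le m<3d+6$. Second, the fast rates concern estimated solutions under a Gaussian-kernel prior, and Algorithm 1 makes no attempt to evaluate good designs. Third, we have not optimized the logarithmic powers or studied computational cost.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 4.1

A simulator can imitate the uncontrollable setting, so it suffices to treat the simulator setting. Enlarge $L$ so that $A_\pm$ are $L$-Lipschitz. Put $S=(A_++A_-)/2$, $\Delta=A_+-A_-$ and $r(u,x)=\max_y\rho(u_y)-\rho(u_x)$.

Let $U_\delta$ be the $C^2$ ball of radius $\delta$ around $\phi(w)+b(x_1-\frac12)\psi(w)$, where $x_1$ is the first coordinate of $x$. Choose $b>0$ and $0<\delta\le b/(16L)$ so small that (4.1) holds at $u_x$ for all $u\in U_{2\delta}$ and all $x$.

Take $u\in U_{2\delta}$, and let $x,y$ differ only in the first coordinate. Then $\|u_y-u_x-b(y_1-x_1)\psi\|_\infty\le2\delta|y_1-x_1|$, and hence
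$$|S(u_y)-S(u_x)|\le\tfrac b8|y_1-x_1|,\qquad|\Delta(u_y)-\Delta(u_x)|\ge b|y_1-x_1|.$$
Moreover, $\Delta(u_y)$ is within $b/4$ of $-b$ at $y_1=0$, and within $b/4$ of $b$ at $y_1=1$. We can therefore choose $y$ with $\Delta(u_y)=0$. By (4.1),
$$r(u,x)\ge S(u_y)-S(u_x)+\tfrac14|\Delta(u_x)|\ge\tfrac18|\Delta(u_x)|.$$

Fix $h\in\mathcal H$ with $\sup_x\|h_x-\psi\|_\infty\le1/(2L)$. For $s>0$, we have $\Delta(u_x+sh_x)-\Delta(u_x)\ge s$. If $s\|h\|_{C^2}\le\delta$, it follows that
$$r(u,x)+r(u+sh,x)\ge s/8\qquad(u\in U_\delta,\ x\in\mathcal X).$$

Let $Q_0$ and $Q_1$ be the laws of $(f,\hat x_t)$ and $(f-sh,\hat x_t)$. Given the first component $u$, the data come from $u$ under $Q_0$ and from $u+sh$ under $Q_1$. The Cameron–Martin formula and the chain rule for relative entropy give
$$\mathrm{KL}(Q_0\|Q_1)\le\frac{s^2\|h\|_{\mathcal H}^2}2+\frac{ts^2\|h\|_\infty^2}{2\sigma^2}.$$
Put $p_0=\mathbb P(f\in U_\delta)>0$ and $s=c/\sqrt t$. For small $c$, Pinsker's inequality bounds the total variation distance by $p_0/2$. Thus
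$$2\mathbb E[r_t]=\int r(u,x)\,dQ_0+\int r(u+sh,x)\,dQ_1\ge\frac s8\int_{U_\delta\times\mathcal X}\min\{dQ_0,dQ_1\}\ge\frac{sp_0}{16}.\qquad\square$$

### A.2. Proof of Lemma 4.1

**Finite $\Omega$.** There is a segment on which $\rho$ is not convex. Perturb it so that it crosses the hyperplanes transversally and one at a time. At some crossing $\phi$, the slope of $\rho$ along the segment decreases. Near $\phi$, therefore, $\rho=\min\{A_+,A_-\}$ for two affine functions with distinct linear parts. This implies (4.1).

By translation equivariance, both linear parts map the constant function $1$ to $1$. They are thus linearly independent, and some $\psi$ is mapped by them to $1$ and $-1$.

**Worst case.** Take disjoint closed balls $\Omega_\pm\subset\Omega$, and set $A_\pm(g)=\min_{\Omega_\pm}g$. Let $\psi=\pm1$ on $\Omega_\pm$. Let $\phi$ vanish at the two centers and be positive elsewhere. Then $\rho=\min\{A_+,A_-\}$ near $\phi$.

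**VaR.** Let $\Omega_+=\{w:w_1\le(1+\alpha)/2\}$. Let $\Omega_-$ be a closed ball with center $w^0$ in the interior of $\Omega\setminus\Omega_+$. Take $\psi=\pm1$ on $\Omega_\pm$, and define
$$A_+(g)=\inf\{y:P(\Omega_+\cap\{g\le y\})\ge\alpha\},\qquad A_-(g)=\min_{\Omega_-}g.$$
Choose a smooth $\phi$ that equals $w_1-\alpha$ on $\Omega_+$, equals $|w-w^0|^2/4$ on $\Omega_-$, and is bounded below by a positive constant elsewhere. Then $A_\pm(\phi)=0$, and the first condition of Definition 4.1 holds.

Let $g$ be close to $\phi$ in $C^2$. Its sublevel sets at levels near zero lie in $\Omega_+\cup\Omega_-$, so $\min\{A_+,A_-\}\le\rho\le A_+$. This proves (4.1) when $A_+\le A_-$.

Otherwise, put $y=(A_+-A_-)/4$ and consider the level $A_-+y=A_+-3y$. Since $\partial_1g\ge1/2$ on $\Omega_+$, the sublevel set has mass at least $\alpha-6y$ there. On $\Omega_-$ we have $\nabla^2g\preceq I$, and the minimizer of $g$ is near $w^0$. The sublevel set therefore also contains a ball of radius $\sqrt{2y}$ in $\Omega_-$. Its volume is $2\sqrt{2y}$ for $m=1$ and $2\pi y$ for $m=2$. Both are at least $6y$ for small $y$. Hence $\rho\le A_-+y$, which is (4.1). $\square$

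### A.3. Proof of Theorem 4.2

Since $r_t\le2L\|f\|_\infty$, it suffices to consider large $t$. Condition on the evaluation points $z_i=(x_i,w_i)$, $i<t$, which are independent of $f$. Let $\mu$ and $k_t$ be the posterior mean and covariance, and put $e=f-\mu$. Then $\mu$ and $e$ are independent centered GPs with covariances $k-k_t$ and $k_t$.

**Lemma A.1.** Outside a set of evaluation points of probability $t^{-2}$, we have $\mathbb E\|e\|_{C^1}^2\lesssim1/t$.

*Proof.* Let $N$ be the number of continuous coordinates, and put $n=\lceil\log t\rceil$. Divide $[0,1]^N$ into cubes of side $1/(4Nn^2)$. If $\Omega$ is finite, argue separately for each $w$. By the Chernoff bound, with the stated probability every cube contains at least $ct/n^{2N}$ evaluation points.

The kernel $k_t$ reproduces the squared norm $\|h\|_{\mathcal H}^2+\sigma^{-2}\sum_ih(z_i)^2$. Thus the standard deviation of $\partial^\beta e(z)$ is the supremum of $|\partial^\beta h(z)|$ over the unit ball of that norm.

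Any $h$ in this ball satisfies $|\partial^\beta h|^2\le\operatorname{Var}\partial^\beta f\le2^{|\beta|}|\beta|!$. Its Taylor polynomial $Q$ of degree $n$ therefore satisfies
$$\|h-Q\|_{C^{N+1}}\le e^{-\frac12n\log n+O(n)}\le1/t.$$
Markov's polynomial inequality states that $\|\partial_iQ\|_\infty\le2n^2\|Q\|_\infty$. It implies that $|Q|\ge\|Q\|_\infty/2$ throughout some cube. At one of the evaluation points in that cube, $|h|\lesssim t^{-1/2}$. Hence $\|Q\|_\infty\lesssim t^{-1/2}$, and Markov's inequality gives $\|h\|_{C^{N+1}}\lesssim t^{-1/2}$. By Sobolev's inequality,
$$\mathbb E\|e\|_{C^1}^2\le C\sum_{|\beta|\le N+1}\int\operatorname{Var}\partial^\beta e\lesssim1/t.\qquad\square$$

The exceptional evaluation points contribute $O(t^{-2})$ to the regret. From now on, we fix non-exceptional ones. Gaussian concentration gives $\mathbb E\|e\|_{C^1}^n\lesssim t^{-n/2}$ for every fixed $n$.

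A maximizer of $\rho(\mu_x)$ has regret at most $2L\|e\|_\infty$. This proves the first claim of the theorem.

For the second claim, write $\rho(g)=\sup_a\{\langle a,g\rangle+b(a)\}$ over a bounded, countable family of linear functionals. Consider an increment $\ell(u)=\langle a,u_x\rangle-\langle a',u_{x'}\rangle$. We claim that
$$\operatorname{Var}\ell(e)\le\epsilon_0^2\operatorname{Var}\ell(f),\qquad\text{where }\epsilon_0^2=C\,\mathbb E\|e\|_{C^1}^2.\tag{A.1}$$

For finite $\Omega$, we have $|\ell(e)|\le C\|e\|_{C^1}(|a-a'|+|a'||x-x'|)$. We also have $\operatorname{Var}\ell(f)\ge\ell(h)^2/\|h\|_{\mathcal H}^2$. Let $\theta\in\mathbb R^\Omega$ and $\nu\in\mathbb R^d$ be unit vectors. The two functions
$$h(y,w)=\theta(w)\langle y-x,\nu\rangle e^{-|y-x|^2/2},\qquad h(y,w)=\theta(w)e^{-|y-x|^2/2}$$
have bounded norm, because the kernel matrix on $\Omega$ is nonsingular. Optimizing over $\theta$ and $\nu$ bounds the standard deviation of $\ell(f)$ below by $c|a'||x-x'|$ and by $c|a-a'|-C|a'||x-x'|$. Together these give (A.1).

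For the best case on a cube, $\ell(u)=u(z)-u(z')$ and $\operatorname{Var}\ell(f)\ge c|z-z'|^2$. For the expectation, $\operatorname{Var}\ell(f)\ge c|x-x'|^2$. So (A.1) holds in these cases too.

It follows that $\operatorname{Var}\ell(\mu)\ge(1-\epsilon_0^2)\operatorname{Var}\ell(f)$. The Sudakov–Fernique inequality states that, for two bounded Gaussian processes with equal means, larger increment variances give a larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). Applying Jensen's inequality and then this comparison, we obtain
$$\mathbb EF(\hat x_t)\ge\mathbb E\max_x\rho(\mu_x)\ge\mathbb E\max_x\rho\Big(\sqrt{1-\epsilon_0^2}\,f_x\Big)\ge\mathbb E\max F-L\epsilon_0^2\,\mathbb E\|f\|_\infty.\qquad\square$$

### A.4. Smoothing and Random Tilting

In the rest of the appendix, $\Omega=[0,1]^m$ and $\rho$ is VaR, CVaR or MD. Put
$$\eta=t^{-3},\qquad\chi(y)=\frac{15}{16\eta}\Big(1-\frac{y^2}{\eta^2}\Big)_+^2,\qquad K(y)=\int_{-\infty}^y\chi,\qquad\bar K(y)=\int_{-\infty}^yK.$$
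For $g\in C(\Omega)$, define the smoothed quantile $q=q(g)$, the number $p$ and the probability measure $\pi$ by
$$\int K(q-g)\,dw=\alpha,\qquad p=\int\chi(q-g)\,dw,\qquad\pi(dw)=p^{-1}\chi(q-g(w))\,dw.$$
Here $p>0$. Otherwise $|q-g|\ge\eta$ everywhere, and connectedness of $\Omega$ would make the first integral $0$ or $1$. Hence $q$ is unique, and it is $C^2$ in $g$ by the implicit function theorem.

We use the following smoothed measures. Here $\tilde a=a-\bar a$ and $\pi a=\int a\,d\pi$.

| Measure | $\rho_\eta(g)$ | $-\rho_\eta''(g)[a,b]$ |
|---|---|---|
| VaR | $q(g)$ | $p^{-1}\int\chi'(q-g)(a-\pi a)(b-\pi b)$ |
| CVaR | $\max_y\{y-\alpha^{-1}\int\bar K(y-g)\}$ | $\alpha^{-1}p\operatorname{Cov}_\pi(a,b)$ |
| MD | $\bar g-2\lambda\int\bar K(-\tilde g)$ | $2\lambda\int\chi(\tilde g)\,\tilde a\,\tilde b$ |

The derivatives follow from $q'(g)[a]=\pi a$ and from the fact that the CVaR maximum is attained at $y=q$. Each $\rho_\eta$ is translation equivariant, is $L$-Lipschitz after enlarging $L$, and is within $C\eta$ of $\rho$. The last two are concave.

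Let $e'$ be an independent copy of $e$, and let $f'=\mu+e'$ be a posterior sample. Like $f$, it has the prior law. Define
$$G(x)=\rho_\eta(f'_x),\qquad D(x)=\rho_\eta(f_x)-G(x),\qquad G_{v,s}(x)=G(x)+v\cdot x-s|x|^2.$$
Let $\mathcal R(v,s)$ be the largest value of $\max(G_{v,s}+D)-(G_{v,s}+D)(x)$ over points with $G_{v,s}(x)\ge\max G_{v,s}-C_0\eta$, where $C_0$ is a large constant.

By Lemma A.1, there is $\epsilon\lesssim t^{-1/2}$ such that the event
$$\mathcal E=\{\|f\|_{C^2}\le\log t,\ \|f'\|_{C^2}\le\log t,\ \|f-f'\|_{C^1}\le\epsilon\}$$
fails with probability at most $Ce^{-c\log^2t}$.

**Lemma A.2.** We have
$$\mathbb E[r_t]\lesssim\frac1t+\mathbb E\Big[1_{\mathcal E}\int_{[-1,1]^{d+1}}\mathcal R(v,s)\,dv\,ds\Big].$$

*Proof.* We first approximate the polynomials $Q_0=-|x|^2$ and $Q_i=x_i$, $1\le i\le d$, by elements of $\mathcal H$. With $n=\lceil\log t\rceil$, set
$$h_i(z)=Q_i(x)\prod_{l=1}^{d+m}\Big(e^{-z_l^2/2}\sum_{j\le n}\frac{(z_l^2/2)^j}{j!}\Big).$$
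Each factor is within $1/(n+1)!$ of $1$, so $\|h_i-Q_i\|_\infty\le\eta/(d+1)$. A factor multiplied by $z_l^a$, with $a\le2$, has squared norm
$$\sum_{j\le n}\frac{(2j+a)!}{4^j(j!)^2}\le(n+1)(2n+2)^2.$$
Thus $\|h_i\|_{\mathcal H}\lesssim1$. Choose $\tau\le1/\log t$ with $\tau^{-1}\lesssim1$ and $2\tau^2\sum_i\|h_i\|_{\mathcal H}^2\le1$.

The process $(f+f')/2$ is independent of $f-f'$. Its covariance satisfies $k-k_t/2\succeq k/2\succeq\tau^2\sum_ih_i\otimes h_i$. We may therefore represent it as $u^0+\tau\sum_iZ_ih_i$, where $Z$ is standard normal and $u^0$, $Z$, $f-f'$ are independent.

Take a further independent copy $Z'$ of $Z$. Put $(s,v)=\tau(Z'-Z)$ and $h=sh_0+\sum_{i\ge1}v_ih_i$. Then $(f+h,f'+h)$ has the same law as $(f,f')$. Given $(f,f')$, the density of $(s,v)$ is at most $\tau^{-d-1}\lesssim1$.

Algorithm 1 is at least as good as reporting a maximizer of $\rho(f'_x)$. Evaluate the regret of this rule on the pair $(f+h,f'+h)$. If $(v,s)\in[-1,1]^{d+1}$, translation equivariance bounds it by $\mathcal R(v,s)+C\eta$. This condition and $\mathcal E$ both hold except with probability $Ce^{-c\log^2t}$. By Cauchy–Schwarz, the exceptional event contributes $O(1/t)$. $\square$

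Let $x_{v,s}$ be the lexicographically first maximizer of $G_{v,s}$. Define its quadratic growth constant and a truncated version by
$$\kappa=\inf_{y\ne x_{v,s}}\frac{G_{v,s}(x_{v,s})-G_{v,s}(y)}{|y-x_{v,s}|^2},\qquad\bar\kappa=\min\{1,\max\{\kappa,1/t\}\}.$$
Let $\mathcal J(x)$ be the largest absolute value of a principal minor of $2sI-\nabla^2G(x)$ over $|s|\le1$. The empty minor equals $1$.

**Lemma A.3.** Assume $\mathcal E$, and let $W\ge1$ be a Borel function on $\mathcal X$. Suppose that, whenever $(v,s)\in[-1,1]^{d+1}$ and $\kappa\ge1/t$,
$$\max(G_{v,s}+D)-(G_{v,s}+D)(x_{v,s})\lesssim\frac{W(x_{v,s})}{t\bar\kappa}.\tag{A.2}$$
Then
$$\int\mathcal R\,dv\,ds\lesssim\frac1t\sum_\Phi\int_\Phi W\mathcal J.$$
The sum is over all faces $\Phi$ of $\mathcal X$, including $\mathcal X$ itself, with counting measure on the vertices.

*Proof.* On $\mathcal E$, the function $G_{v,s}+D$ has Lipschitz constant $\lesssim1$. If $\kappa\ge1/t$, the points in the definition of $\mathcal R$ lie within $\sqrt{C_0\eta t}\le C/t$ of $x_{v,s}$. If $\kappa<1/t$, then $\mathcal R\lesssim1=1/(t\bar\kappa)$. In both cases, $\mathcal R\lesssim W(x_{v,s})/(t\bar\kappa)$.

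Suppose that $x=x_{v,s}$ lies in the relative interior of $\Phi$. The vector $\nu=\nabla G_{v,s}(x)$ is normal to $\Phi$ and satisfies $|\nu|\lesssim1$. Also,
$$v=\nu+2sx-\nabla G(x).$$
For fixed $s$, the map $(x,\nu)\mapsto v$ has a block triangular derivative, whose determinant is at most $\mathcal J(x)$ in absolute value. Substituting for $v$ gives
$$G_{v,s}(x)-G_{v,s}(y)=G(x)-G(y)+(\nu-\nabla G(x))\cdot(x-y)+s|x-y|^2.$$
Thus $\kappa=\kappa_0(x,\nu)+s$ for a function $\kappa_0$ that does not depend on $s$.

Now apply the area formula and integrate over $s$ first. For fixed $(x,\nu)$, the integral of $1/\bar\kappa$ over $\{|s|\le1:\kappa\ge0\}$ is at most $3+\log t$. The range of $\nu$ has volume $\lesssim1$. Summing over faces proves the claim. $\square$

### A.5. Estimates for Level Sets

From now on, $g$ in a probabilistic statement has the law of $f_x$, and $w_1,w_2,\dots$ denote points of $\Omega$. The number $n$ of points is bounded in terms of $d$. For given points, put
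$$Q(w)=\prod_{l\le n}|w-w_l|^2.$$

The level $q$ depends on all of $g$. The first lemma lets us integrate it out.

**Lemma A.4.** Let $n\ge1$. For every measurable $\vartheta\ge0$ on $\mathbb R$,
$$\mathbb E\big[\vartheta(q-g(w_1))\,\pi Q\ \big|\ g(w_l),\nabla g(w_l),\ l\le n\big]\le C\int\vartheta.$$

*Proof.* Let $h$ be $Qe^{-|w|^2/2}$ normalized to have unit RKHS norm. Then $h\ge cQ$. Write $g=g^\perp+Sh$, where $S$ is standard normal and independent of $g^\perp$. The conditioning variables depend only on $g^\perp$, because $h$ and $\nabla h$ vanish at every $w_l$. Given $g^\perp$, we have $dq/dS=\pi h\ge c\,\pi Q$. Bound the density of $S$ by $1$ and change variables from $S$ to $q$. $\square$

**Lemma A.5.** If $m\ge2$, then $1/p\le C(1+\|g\|_{C^1})\,\pi Q$. This includes $n=0$, where $Q=1$.

*Proof.* The function $u=K(q-g)$ takes values in $[0,1]$ and has mean $\alpha$. It satisfies $u(1-u)\le\eta\chi(q-g)$ and $|\partial_iu|\le\|g\|_{C^1}\chi(q-g)$. The Efron–Stein inequality gives
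$$\alpha(1-\alpha)=\int u(1-u)+\operatorname{Var}u\le\int u(1-u)+\sum_{i=1}^m\int\min\Big\{1,\int_{\ell}|\partial_iu|\Big\}\,d\ell,$$
where $\ell$ runs over the segments crossing $\Omega$ in direction $i$.

Let $N$ be the union of the cubes of side $2\delta\le1$ centered at the $w_l$. Both $N$ and the set of segments in one direction that meet $N$ have measure at most $n(2\delta)^{m-1}$. Hence
$$\alpha(1-\alpha)\le(m+1)n(2\delta)^{m-1}+(1+m\|g\|_{C^1})\int_{\Omega\setminus N}\chi(q-g).$$
Choose a constant $\delta$ that makes the first term at most $\alpha(1-\alpha)/2$. The claim follows because $Q\ge\delta^{2n}$ outside $N$. $\square$

Next, for distinct points $w_*,w_1,\dots,w_n$, we have
$$\operatorname{Var}\big(g(w_*)\mid\bar g,g(w_1),\dots,g(w_n)\big)\ge c\prod_l|w_*-w_l|^2.\tag{A.3}$$
To prove this, let $\nu_l$ be the unit vector from $w_l$ toward $w_*$, and set
$$h(w)=\Big(\prod_l\langle w-w_l,\nu_l\rangle-b\,|w-w_*|^2Q(w)\Big)e^{-|w|^2/2}.$$
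Choose $b$ so that $\bar h=0$. By compactness, the integral of $|w-w_*|^2Q(w)e^{-|w|^2/2}$ is bounded below, so $|b|\le C$. Thus $h$ has bounded norm and is annihilated by all the conditioning functionals. The conditional variance is at least $h(w_*)^2/\|h\|_{\mathcal H}^2$, which gives (A.3).

Define $\chi^*(y)=\eta^{-1}1\{|y|\le2\eta\}$ and $\omega(y)=1+(|y|+\eta)^{-1}$. Then
$$\chi\le\chi^*,\qquad\chi(a)\chi(b)\le\chi(a)\chi^*(b-a),\qquad\chi(a)\omega(b)\le2\chi(a)\omega(b-a).\tag{A.4}$$

**Lemma A.6.** Let $n\ge1$. Either take $Y=(g(w_l)-g(w_1))_{2\le l\le n}$ and $Y_*=g(w_*)-g(w_1)$, or take $Y=(\tilde g(w_l))_{l\le n}$ and $Y_*=\tilde g(w_*)$. Then
$$\int_{\Omega^{n+1}}\det\operatorname{Cov}(Y)\ \mathbb E\Big[\omega(Y_*)\prod_l\chi^*(Y_l)\Big]\,dw_*\,dw_1\cdots dw_n\lesssim1.$$

*Proof.* Let $w_i$ be the point nearest to $w_*$. Put $r=|w_*-w_i|$ and $\Pi=\prod_{l\ne i}|w_*-w_l|$.

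A normal variable $X$ with any mean and standard deviation $\varsigma\le2$ satisfies $\mathbb E\omega(X)\lesssim1/(\varsigma+\eta)$. By (A.3), it follows that $\mathbb E[\omega(Y_*)\mid Y]\lesssim1/(r\Pi+\eta)$.

The density of $Y$ is at most $(\det\operatorname{Cov}Y)^{-1/2}$. Taking differences with the value at $w_i$ and applying Hadamard's inequality gives
$$(\det\operatorname{Cov}Y)^{1/2}\le C\prod_{l\ne i}|w_l-w_i|\le C\Pi.$$
The integrand is therefore $\lesssim\Pi/(r\Pi+\eta)\le C/(r+\eta)$. Its integral is $O(\log t)$ for every $m\ge1$. $\square$

### A.6. Proof of Theorem 4.3

We measure the curvature of the concave functional $\rho_\eta$ at $g$ by
$$\Psi(g)=\sup_{u\ne0}\frac{\rho_\eta(g)+\rho_\eta'(g)[u]-\rho_\eta(g+u)}{\|u\|_{C^1}^2}.$$
Adding a constant to $g$ does not change $\Psi(g)$.

**Step 1: condition (A.2) holds with $W(x)=1+\Psi(f'_x)$.** Assume $\mathcal E$ and $\kappa\ge1/t$. Put $x=x_{v,s}$, $u=f_x-f'_x$, $\Psi=\Psi(f'_x)$ and $\phi_y=f'_y+v\cdot y-s|y|^2$. Let $1\le B\lesssim1$ bound the second directional derivatives of $y\mapsto\phi_y$, and set $\delta=\bar\kappa/(8LB)$.

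For $y\in\mathcal X$ and $\ell=|y-x|$, concavity and quadratic growth give
$$\begin{aligned}(1-\delta)\rho_\eta(\phi_y+u)+\delta\rho_\eta\big(\phi_x-\tfrac{1-\delta}\delta u\big)&\le\rho_\eta\big((1-\delta)\phi_y+\delta\phi_x\big)\\&\le G_{v,s}((1-\delta)y+\delta x)+LB\delta\ell^2\\&\le\rho_\eta(\phi_x)-\bar\kappa\ell^2/2.\end{aligned}$$
Bound the second term on the left from below by the definition of $\Psi$, and divide by $1-\delta$. Using that definition once more, we obtain
$$\rho_\eta(\phi_y+u)\le\rho_\eta(\phi_x)+\rho_\eta'(\phi_x)[u]+\frac{\Psi\epsilon^2}\delta-\frac{\bar\kappa\ell^2}2\le\rho_\eta(\phi_x+u)+\frac{2\Psi\epsilon^2}\delta-\frac{\bar\kappa\ell^2}2.$$
Now $(G_{v,s}+D)(x)=\rho_\eta(\phi_x+u)$, while $(G_{v,s}+D)(y)\le\rho_\eta(\phi_y+u)+C\epsilon\ell$. Maximizing over $\ell$ proves (A.2).

**Step 2: reduction to a moment bound.** Fix $x$, and put $g=f'_x$, $g_i=\partial_{x_i}f'_x$ and $M=(-\rho_\eta''(g)[g_i,g_k])_{i,k}$. The matrix $M$ is positive semidefinite. On $\mathcal E$, it differs from $2sI-\nabla^2G(x)$ by a matrix of norm at most some $b\lesssim1$. Hence
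$$-(bI+M)\preceq2sI-\nabla^2G(x)\preceq bI+M.$$
It follows that $\mathcal J(x)\lesssim\det(I+M)$, which is the sum of the principal minors of $M$.

By (2.1), the processes $g,g_1,\dots,g_d$ are independent and identically distributed. Let $M_j$ be the leading $j\times j$ block of $M$, with $\det M_0=1$. By Lemmas A.2 and A.3, it suffices to prove
$$\mathbb E\big[1\{\|g\|_{C^2}\le\log t\}\,(1+\Psi(g))\det M_j\big]\lesssim1,\qquad0\le j\le d.\tag{A.5}$$

We use three facts. The first is Andréief's identity,
$$\det\Big(\int a_ia_k\,d\nu\Big)_{i,k\le j}=\frac1{j!}\int\det(a_i(w_l))^2\,d\nu^{\otimes j}.$$
The second is that a $j\times j$ matrix with independent $N(0,\Sigma)$ rows has expected squared determinant $j!\det\Sigma$. The third is
$$\bar K(y-b)\le\bar K(y)-K(y)b+3\omega(y)b^2.\tag{A.6}$$
For $|y|\le2\eta$, (A.6) follows from $\chi\le1/\eta$. For $|y|>2\eta$, the Taylor remainder vanishes if $|b|\le|y|/2$, and is otherwise at most $|b|\le2b^2/|y|$.

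**Step 3: mean-deviation.** By (A.6), $1+\Psi(g)\le C\int\omega(\tilde g(w_*))\,dw_*$. For $j=0$, (A.5) follows because $\operatorname{Var}\tilde g(w_*)\ge c$ by (A.3). For $j\ge1$, the two determinant identities give
$$\mathbb E[\det M_j\mid g]=(2\lambda)^j\int_{\Omega^j}\det\operatorname{Cov}\big((\tilde g(w_l))_{l\le j}\big)\prod_l\chi(\tilde g(w_l)).$$
Lemma A.6 now gives (A.5).

**Step 4: CVaR.** Fix $w_0\in\Omega$. In the maximum defining $\rho_\eta(g+u)$, take $y=q+u(w_0)$ and apply (A.6). Since $\int K(q-g)=\alpha$, the linear terms sum to $\rho_\eta'(g)[u]$. Therefore
$$1+\Psi(g)\le C\int\omega(q-g(w_*))\,|w_*-w_0|^2\,dw_*\qquad\text{for every }w_0\in\Omega.\tag{A.7}$$

Let $\mathcal D(w_0,\dots,w_j)$ be the covariance determinant of $(g(w_l)-g(w_0))_{1\le l\le j}$. It is symmetric in the points. The determinant of $(\operatorname{Cov}_\pi(g_i,g_k))_{i,k\le j}$ is the Gram determinant of $1,g_1,\dots,g_j$ in $L^2(\pi)$. Hence
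$$\mathbb E[\det M_j\mid g]=\frac1{(j+1)\alpha^jp}\int_{\Omega^{j+1}}\mathcal D(w_0,\dots,w_j)\prod_{l=0}^j\chi(q-g(w_l)).\tag{A.8}$$
Insert (A.7) under this integral. There are three cases.

*Case $m\ge2$.* Lemma A.5 gives $1/p\lesssim\pi Q$, with $Q$ formed from $w_*,w_0,\dots,w_j$. By (A.4),
$$\omega(q-g(w_*))\prod_{l=0}^j\chi(q-g(w_l))\le2\chi(q-g(w_0))\,\omega(g(w_*)-g(w_0))\prod_{l=1}^j\chi^*(g(w_l)-g(w_0)).$$
Lemma A.4 removes the factor $\chi(q-g(w_0))\,\pi Q$ from the expectation. Lemma A.6 bounds what remains.

*Case $m=1$, $j\ge1$.* The Lagrange interpolant at $w_1,\dots,w_j$ has weights summing to one. It predicts $g(w_0)$ with error at most $\|g\|_{C^j}\prod_{l\ge1}|w_0-w_l|$. Consequently,
$$\mathcal D(w_0,\dots,w_j)\le C\,\mathcal D(w_1,\dots,w_j)\prod_{l=1}^j(w_0-w_l)^2.$$
Together with the factors $1/p$ and $|w_*-w_0|^2$, integration over $w_0$ now produces exactly $\pi Q$, with $Q$ formed from $w_*,w_1,\dots,w_j$. Continue as in the previous case, with $w_1$ in place of $w_0$.

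*Case $m=1$, $j=0$.* Averaging (A.7) over $w_0\sim\pi$ gives $1+\Psi(g)\le C\int\omega(q-g(w_*))\,\pi Q\,dw_*$, where $Q(w)=(w-w_*)^2$. Apply Lemma A.4 with $\vartheta(y)=\omega(y)1\{|y|\le3\log t\}$. The truncation is valid because $|q|\le\|g\|_\infty+\eta$.

This proves (A.5) in all cases. $\square$

### A.7. Proof of Theorem 4.4

Let $\|q''(g)\|$ be the supremum of $|q''(g)[a,b]|$ over $\|a\|_{C^1},\|b\|_{C^1}\le1$. Put $n=2$ if $d=1$, and $n=d+2$ otherwise. Thus either $n=2$ and $m\ge3$, or $m\ge3n$.

**Step 1: we have $\mathbb E\|q''(g)\|^n\lesssim1$.** By Lemma A.5, $\|q''(g)\|\le C\eta^{-2}(1+\|g\|_{C^1})$. The event $\|g\|_{C^2}>\log t$ therefore contributes $O(1)$, and we work on its complement.

Put $J=(|\nabla g|^2+\eta^{2n})^{-1}$. Then
$$\chi'(q-g)=-J\nabla g\cdot\nabla[\chi(q-g)]+\eta^{2n}J\chi'(q-g).$$
We also have $|J\nabla g|\le\sqrt J\lesssim J$ and $|\operatorname{div}(J\nabla g)|\lesssim J$. Integration by parts in the formula for $q''$ gives $p\|q''(g)\|\lesssim I_1+I_2+I_3$, where
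$$I_1=\int_\Omega\chi(q-g)J,\qquad I_2=\int_{\partial\Omega}\chi(q-g)\sqrt J,\qquad I_3=\eta^{-2}\int_\Omega\eta^{2n}J.$$
Since $1/p\lesssim1$, it follows that $\|q''(g)\|^n\lesssim p^{-1}(I_1^n+I_2^n)+I_3^n$.

Because $\eta^{2n}J\le1$, we have $I_3^n\le\int|\nabla g|^{-2}$. This has bounded expectation, since $\nabla g(w)$ is standard normal in dimension $m\ge3$.

Write $I_1^n$ as an integral over $w_1,\dots,w_n$. Lemma A.5, inequality (A.4) and Lemma A.4 bound the contribution of $p^{-1}I_1^n$, up to logarithmic factors, by
$$\int_{\Omega^n}\mathbb E\Big[\prod_{l=2}^n\chi^*(g(w_l)-g(w_1))\prod_{l=1}^nJ(w_l)\Big].\tag{A.9}$$
The same holds for $I_2$, with $\partial\Omega$ and $\sqrt J$ in place of $\Omega$ and $J$.

Take a subspace orthogonal to all differences $w_l-w_1$, and let $Z_l$ be the projection of $\nabla g(w_l)$ onto it. Differentiating the kernel shows that $(Z_l)_l$ is independent of $(g(w_l))_l$.

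*Case $n=2$, $m\ge3$.* We can choose a subspace of dimension two. Put $r=|w_1-w_2|$. Given $Z_1$, the vector $Z_2$ has covariance $(1-e^{-r^2})I$. A planar normal vector $Z$ with any mean and covariance $\varsigma^2I$, $\varsigma\le1$, satisfies
$$\mathbb E(|Z|^2+\eta^4)^{-1}\lesssim\varsigma^{-2},\qquad\mathbb E|Z|^{-1}\le C/\varsigma.$$
Also, $\mathbb E\chi^*(g(w_2)-g(w_1))\le C/(r+\eta)$. Up to logarithmic factors, the two contributions are therefore at most
$$\int_{\Omega^2}\frac1{r^2(r+\eta)}\qquad\text{and}\qquad\int_{(\partial\Omega)^2}\frac1{r(r+\eta)}.$$
Both are $O(\log t)$ because $m\ge3$.

*Case $m\ge3n$.* Choose a subspace of dimension $2n+1$. Both $J(w_l)$ and $\sqrt{J(w_l)}$ are at most $1+|Z_l|^{-2}$, and Hölder's inequality gives $\mathbb E\prod_l(1+|Z_l|^{-2})\le C$.

By successive use of (A.3), the joint density of the differences in (A.9) is at most $C\prod_{l<l'}|w_l-w_{l'}|^{-1}$. This is integrable over both $\Omega^n$ and $(\partial\Omega)^n$. To see this, integrate one point at a time, using
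$$\prod_{l<i}|w_i-w_l|^{-1}\le\sum_{l<i}|w_i-w_l|^{-(i-1)}$$
and $i-1<m-1$.

**Step 2: we have $\mathbb E|\nabla D(x)|^n\lesssim t^{-n/2}$, uniformly in $x$.** For $0\le\theta\le\pi/2$, put $f^\theta=\mu+e\cos\theta+e'\sin\theta$. This path joins $f$ to $f'$. Each $f^\theta$ has the prior law. Its derivative $\dot f^\theta$ in $\theta$ is independent of $f^\theta$ and has the law of $e$. We have
$$\partial_iD(x)=-\int_0^{\pi/2}\Big(q''(f^\theta_x)[\partial_{x_i}f^\theta_x,\dot f^\theta_x]+q'(f^\theta_x)[\partial_{x_i}\dot f^\theta_x]\Big)d\theta.$$
By (2.1), the three processes in the first term are independent. The second term is at most $\|\dot f^\theta\|_{C^1}$ in absolute value. The claim follows from Step 1 and Lemma A.1.

**Step 3: the case $d=1$.** Fix $s$, write $G_v=G_{v,s}$, and let $x_v^\pm$ be the smallest maximizer of $G_v\pm D$. Since $G_v+D=2G_v-(G_v-D)$, we have
$$\mathcal R(v,s)\le\max(G_v+D)+\max(G_v-D)-2\max G_v+2C_0\eta\le D(x_v^+)-D(x_v^-)+2C_0\eta.$$

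Fix $x$, and suppose that $x_v^-<x<x_v^+$ and $x_{v'}^-<x<x_{v'}^+$ for some $v<v'$. Put $a=x_{v'}^-$ and $b=x_v^+$. Compare $b$ with $a$ in $G_v+D$, and $a$ with $b$ in $G_{v'}-D$. Adding the two inequalities gives
$$(v'-v)(b-a)\le2(D(b)-D(a)).$$
Hence $v'-v\le2\mathcal M(x)$, where $\mathcal M(x)$ is the supremum of the averages of $|D'|$ over intervals containing $x$. The opposite ordering is handled by replacing $D$ with $-D$.

The set of $v$ for which $x$ lies strictly between $x_v^-$ and $x_v^+$ thus has measure at most $4\mathcal M(x)$. Fubini's theorem and the Hardy–Littlewood inequality $\|\mathcal M\|_2\le C\|D'\|_2$ give
$$\int_{-1}^1\mathcal R(v,s)\,dv\le C\eta+4\int_0^1|D'|\mathcal M\le C\eta+C\int_0^1|D'|^2.$$
Step 2 and Lemma A.2 prove the theorem for $d=1$.

**Step 4: the case $d\ge2$.** Define
$$\Lambda(x)=\sup_{|y-x|\ge1/t}\frac{|D(y)-D(x)|}{|y-x|}.$$
On $\mathcal E$, points within $1/t$ of $x$ change $D$ by $\lesssim1/t$. For the other points, we use $\Lambda\ell-\kappa\ell^2\le\Lambda^2/(4\kappa)$ with $\ell=|y-x|$. Thus (A.2) holds with $W=1+t\Lambda^2$.

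For each dyadic $r\in[1/t,2\sqrt d]$, choose a cube $\mathcal C_r\subset\mathcal X$ of side $\min\{2r,1\}$ that contains all points of $\mathcal X$ within distance $r$ of $x$. Since $n>d$, Morrey's inequality gives
$$\Lambda(x)^n\le C\sum_r\frac1{|\mathcal C_r|}\int_{\mathcal C_r}|\nabla D|^n.$$
There are $O(\log t)$ terms, so Step 2 gives $\mathbb EW(x)^{n/2}\lesssim1$.

On $\mathcal E$, we also have $\mathcal J(x)\lesssim(1+\|q''(f'_x)\|)^d$. Hölder's inequality with exponents $n/2$ and $n/d$, together with Step 1, gives $\mathbb E[1_{\mathcal E}W(x)\mathcal J(x)]\lesssim1$ uniformly in $x$. Lemmas A.2 and A.3 complete the proof. $\square$
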